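# Zone Annealing for Object Processes: the Recognition Threshold for Overlapping Curves in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recognition of a Poisson scene of thin curves, such as line segments or circles, whose silhouette covers a fixed fraction of an image and is observed in strong Gaussian noise. The model is known and the resolution tends to infinity. For large windows, and all but countably many signal strengths, we determine the fraction of objects that the best possible method can recognize. This fraction is attained in polynomial time by a spatial birth-and-death process on the peaks of the Hough transform, cooled by a front that travels across the image. For curves of equal length the fraction jumps from zero to one at an explicit threshold. Thresholding the Hough transform needs a signal-to-noise ratio at least $(e^\alpha-1)/\alpha$ times as large, where $\alpha$ is the mean number of objects through a pixel. Above the threshold for full recognition the process also finds an approximate maximum a posteriori configuration on a fine parameter grid.

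*AMS Mathematics Subject Classification:* 60D05, 60J27, 62F15, 62M40, 68T10.

*Keywords & Phrases:* Boolean model, Hough transform, maximum a posteriori estimation, spatial birth-and-death processes, spatial coupling, stochastic annealing.

## Introduction

Baddeley and Van Lieshout [2] treated the recognition of overlapping objects as Bayesian inference for a point process. The log likelihood ratio for adding an object is then a Hough transform over the pixels not yet explained. Van Lieshout [10] used these ratios as the rates of a spatial birth-and-death process, and proved that sufficiently slow cooling leads to a posterior mode. Later convergence theorems include [6, 14]. These results do not say when the objects can be recognized at all, whether annealing then finds them in polynomial time, or how much it gains over the ordinary Hough transform.

We answer these questions for Poisson scenes of curves one pixel wide, observed in Gaussian noise, under regularity conditions that cover segments and circles. For example, let the objects be segments of length $Ln$ pixels, with on average $\alpha$ of them through a pixel. Let the contrast be $1$, the noise variance $n/(s\log n)$, and put

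$$s^*=\frac{2\alpha e^{\alpha}}{L(1-e^{-\alpha})}.$$

If $s<s^*$, the fraction of segments that any method can find is negligible as first $n$ and then the window grows. If $s>s^*$, a birth-and-death process finds almost all of them, with almost no false alarms, in $O(\log^2 n)$ transitions per object. The process differs from that of [10] chiefly in that its temperature depends on position as well as time. Borrowing a term from materials processing, we call it *zone annealing*.

Detection thresholds for a single geometric object are due to Arias-Castro, Donoho and Huo [1]. See [13] for faint edges and [7] for the Hough transform as an estimator. The difficulty here is that each object is crossed by order $n$ others, which hide a fixed fraction of it.

The closest results concern group testing, where a test, like a pixel, is positive if any of its items is present. Coja-Oghlan et al. [4, 5] reach the information bound in polynomial time by weighted, sequential decoding of a specially built random design. This idea, *spatial coupling*, comes from coding theory [9, 16], and all-or-nothing transitions for random designs appear in [12]. In an image there is no design to choose, and the objects have continuous parameters. We show that plane geometry and the edge of the window already supply the coupling, and that a birth-and-death process can exploit it. Our lower bound adapts the area argument of [11].

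Section 1 describes the model and section 2 states the algorithm and the theorems. The cooling front is built in section 3. Section 4 collects probability estimates, which are applied to the dynamics in section 5. Section 6 proves optimality, and section 7 contains the examples and the comparison with the Hough transform.

## 1 Preliminaries

### 1.1 Notation

Let $M$ be a compact metric space of *shapes* with a finite non-zero measure $\nu$. Each $m\in M$ gives a simple $C^1$ arc or closed curve $\gamma_m$ in the unit disc, with length $L(m)>0$ and arc length measure $\ell_m$. Locally in $m$, a constant speed parametrization and its derivative are assumed jointly continuous in $m$ and the curve parameter.

The window is $W=[0,D]^2$, with $D$ a positive integer. Object space is $U=W\times M$, with measure $\mu=\mathrm{Leb}\otimes\nu$. The object $u=(z,m)$ is the curve $\gamma_u=z+\gamma_m$, and different objects are assumed to be different curves. At resolution $n$, set

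$$T=n^{-1}\mathbb Z^2\cap[-2,D+2]^2,\qquad R(u)=\{t\in T:\operatorname{dist}(t,\gamma_u)\le 1/(2n)\}.$$

For large $n$ we have $c_0n\le|R(u)|\le Cn$, with constants independent of $D$ (Appendix). A configuration $\mathbf x$ has silhouette $S(\mathbf x)=\bigcup_{u\in\mathbf x}R(u)$. Put

$$\rho(u,v)=|R(u)\,\triangle\,R(v)|/n .$$

A configuration **finds** $v$ if it contains some $u$ with $\rho(u,v)\le c_0/10$. Objects $u,v$ are **neighbours**, written $u\sim v$, if $|R(u)\cap R(v)|>b_n:=n/\log^2 n$.

Limits are taken as $n\to\infty$ with $D$ fixed. "With high probability" means with probability tending to one. Random $o(\cdot)$ and $O(\cdot)$ terms are understood in probability, uniformly over the objects or configurations concerned.

### 1.2 Scene and noise model

The true scene $X$ is a Poisson process on $U$ with intensity $n\mu$. For $K\subseteq U$ and $M'\subseteq M$ write

$$\Lambda_K(t)=n\,\mu\{u\in K:t\in R(u)\},\qquad \alpha(M')=\int_{M'}L\,d\nu,\qquad\alpha=\alpha(M).$$

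Then $\Lambda_U(t)\le\alpha+o(1)$, with asymptotic equality away from the edge of the window. We observe

$$y_t=\theta_t+\sigma Z_t,\qquad \theta_t=1\{t\in S(X)\},\qquad\sigma^2=\frac{n}{s\log n},$$

where the $Z_t$ are standard normal, independent of each other and of $X$. This is the blur-free Gaussian model of [10], and $f(\mathbf y\mid\mathbf x)$ denotes its likelihood. The signal strength $s>0$ and the measure $\nu$ are known.

### 1.3 Regularity conditions

We assume the following for every $D$, with $\kappa$ and the constant in (R3) independent of $D$.

**(R1)** The distribution of the tangent direction under $\ell_m(d\xi)\,\nu(dm)$, the *rose of directions*, has no atoms.

**(R2)** There are $\kappa>0$ and finite grids $G=G_n\subset U$ with $|G|\le n^{1+\kappa+o(1)}$ and $\min_{g\in G}\rho(\cdot,g)\to0$ in $\mu$-measure. Uniformly in $u\in U$, the object $u$ has at most $n^{o(1)}$ neighbours in $G$, and $\mu\{v:v\sim u\}\le n^{-1-\kappa+o(1)}$.

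**(R3)** There are curves $\gamma_m^+$ of length at most $C$, measurable in $m$, such that for $v=(z,m)$ and $\rho(u,v)\le c_0/2$,
$$R(u)\subseteq R^+(v):=\{t\in T:\operatorname{dist}(t,z+\gamma_m^+)\le C/n\}.$$

Thus each object carries about $\kappa\log n$ nats of information. Section 7.1 verifies the conditions with $\kappa=1$ for segments and for circles of fixed radius, and with $\kappa=2$ for circles of variable radius.

We normalize the grid as follows. Let $\eta_n\to0$ slowly, and assign each $v\in U$ to its $\rho$-nearest grid point if that is within $\eta_n$, breaking ties by a fixed order. Delete the grid points whose *cell* of assigned objects has measure below $1/(|G|\log n)$. This preserves (R2). The remaining grid objects have distinct pixel sets, and disjoint cells of measure at least $n^{-1-\kappa-o(1)}$.

### 1.4 The threshold

Let $L^\uparrow$ be the increasing rearrangement of $L$ on $[0,\nu(M)]$, and $A(\lambda)=\int_0^\lambda L^\uparrow$. Define

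$$\Phi_s(\lambda)=2\kappa\lambda-se^{-\alpha}\big(1-e^{-A(\lambda)}\big),\qquad \Psi(s)=\max_{0\le\lambda\le\nu(M)}\Phi_s(\lambda),$$

$$s^*=\sup_{0<\lambda\le\nu(M)}\frac{2\kappa\lambda e^{\alpha}}{1-e^{-A(\lambda)}} .$$

**Definition 1** *The signal strength $s$ is **regular** if $\Phi_s$ has a unique maximizer $\lambda(s)$.*

The function $\Psi$ is convex, and it is differentiable exactly at the regular points. So all but countably many $s$ are regular, and at these

$$\chi(s):=-\Psi'(s)=e^{-\alpha}\big(1-e^{-A(\lambda(s))}\big).$$

Every $s>s^*$ is regular, with $\lambda(s)=0$ and $\Psi(s)=0$. Hence

$$\int_0^{s_1}\chi(s)\,ds=\Psi(0)=2\kappa\nu(M)\qquad(s_1>s^*).\tag{1}$$

If all curves have length $L$, then $\Phi_s$ is strictly convex, and

$$s^*=\frac{2\kappa\alpha e^\alpha}{L(1-e^{-\alpha})},\qquad\lambda(s)=\nu(M)\ \text{ for } s<s^*.\tag{2}$$

## 2 Zone annealing

### 2.1 Motivation

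Suppose the true objects in $K\subseteq U$ are known, and set

$$q_t=e^{-\Lambda_{U\setminus K}(t)},\qquad r_t=e^{-\Lambda_K(t)} .$$

A pixel outside their silhouette has mean $1-q_t$, and a further object through it raises the mean by $q_t$. It should therefore get weight $q_t$ in the Hough transform. The weighted score of a candidate $u$ has background level and signal-to-noise ratio

$$\tau_K(u)=\frac sn\sum_{t\in R(u)}r_tq_t(1-q_t),\qquad \Gamma_K(u)=\frac sn\sum_{t\in R(u)}r_tq_t^2,$$

in units of $\log n$. A true object stands out from the false candidates when $\Gamma_K>2\kappa$. For $K=\emptyset$ this may fail in the interior but hold near the edge of the window, where there is less clutter. Once the objects there are found, the edge of the unexplained region moves inwards.

### 2.2 Construction

The centred Hough transform of $g\in G$ is

$$h(g)=\sum_{t\in R(g)}\big(y_t-1+\tfrac12e^{-\Lambda_U(t)}\big).$$

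Call $g$ a **peak** if $h(g)>h(g')$ for all its other neighbours $g'\in G$, and let $\mathcal P$ be the set of peaks. No threshold is applied. Distinct peaks are not neighbours.

For $K\subseteq U$ and $\delta>0$ put

$$V_K(\mathbf x)=\frac sn\sum_{t\in S(\mathbf x)}q_t\big(y_t-\tfrac12q_t\big)-\sum_{u\in\mathbf x}\big(\tau_K(u)+\kappa+\delta\big).\tag{3}$$

A **schedule** consists of Borel sets $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq K_J\subseteq U$ and constants $\delta,H>0$.

**Algorithm 1** *Start from any subset of $G$. For $j=0,\dots,J$, run the following birth-and-death process for time $\log^2n$. Each object dies at rate $1$, and in state $\mathbf x$ each $u\in(\mathcal P\cap K_j)\setminus\mathbf x$ is born at rate*

$$n^{[V_{K_j}(\mathbf x\cup\{u\})-V_{K_j}(\mathbf x)]/H}.$$

*Return the final state $\hat{\mathbf x}$.*

Each stage is a constant death rate process as in [10], reversible for $\pi(\mathbf x)\propto n^{V_K(\mathbf x)/H}$ on the subsets of $\mathcal P\cap K$. This is a tempered posterior. The likelihood of pixel $t$ is at temperature $H/q_t$. The prior, at temperature $H$, is an inhibitory area-interaction model [3] with density proportional to

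$$\prod_{u\in\mathbf x}n^{-\tau_K(u)-\kappa-\delta}\;\exp\Big(\sum_{t\in S(\mathbf x)}\frac{q_t(1-q_t)}{2\sigma^2}\Big).$$

For $K=U$ we have $q\equiv1$ and $\tau_K\equiv0$, so $n^{V_U}$ is proportional to the ordinary posterior

$$p(\mathbf x\mid\mathbf y)\propto f(\mathbf y\mid\mathbf x)\,n^{-(\kappa+\delta)|\mathbf x|}.\tag{4}$$

### 2.3 Limit theorems

**Theorem 1** *Assume (R1)–(R3). Let $s$ be regular, $\epsilon>0$ and $D$ arbitrary. There is a schedule, independent of $n$, such that from any initial state the following hold with high probability.*

*(i) Apart from the deaths of the initial objects, Algorithm 1 makes $O(n\log^2n)$ transitions.*

*(ii) After removing $o(n)$ objects from $\hat{\mathbf x}$ and at most $(\lambda(s)+\epsilon)D^2n$ from $X$, the remaining objects can be paired off with $\rho=o(1)$ in each pair.*

*If $s>s^*$, it suffices to remove $o(n)$ objects from $X$.*

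Given the weights, a transition costs at most one Hough transform, so the total work is polynomial in $n$. No method finds more objects, even if it may raise a number of false alarms proportional to the size of the scene.

**Theorem 2** *Assume (R1)–(R3). Let $s$ be regular, $\epsilon>0$ and $\beta<\infty$. For all sufficiently large $D$ and all $n\ge n_0(D)$, every estimator that returns at most $\beta D^2n$ objects fails to find at least $(\lambda(s)-\epsilon)D^2n$ true objects in expectation. The estimator may be randomized.*

The optimal recognized fraction in large windows is therefore $1-\lambda(s)/\nu(M)$. By (2), for equal lengths it is $0$ below $s^*$ and $1$ above.

**Theorem 3** *Assume (R1)–(R3) and $s>s^*$. The schedule in Theorem 1 can be chosen with $K_J=U$ and so that, if $\tilde{\mathbf x}$ maximizes (4) over all subsets of $G$,*

$$\log\frac{p(\tilde{\mathbf x}\mid\mathbf y)}{p(\hat{\mathbf x}\mid\mathbf y)}=o(n\log n),\qquad|S(\tilde{\mathbf x})\,\triangle\,S(\hat{\mathbf x})|=o(n^2).$$

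For comparison, the log posterior ratio of the true scene to the empty one is of order $n\log n$.

## 3 The cooling front

Different shapes need not be recognizable at the same distance from the front. We therefore give each group of similar shapes its own front, and show that one of them can always advance.

**Lemma 4** *Let $s$ be regular and $\epsilon>0$. There are $\delta>0$ and $M_0\subseteq M$ with*

$$|\nu(M_0)-\lambda(s)|<\epsilon,\qquad\big|e^{-\alpha}(1-e^{-\alpha(M_0)})-\chi(s)\big|<\epsilon,\tag{5}$$

*such that for every $D$ and $\epsilon'>0$ there are sets $\emptyset=K_0\subseteq\dots\subseteq K_J=W\times(M\setminus M_0)$ with $\mu(\partial K_j)=0$, $\mu(K_j\setminus K_{j-1})\le\epsilon'$ and*

$$\liminf_{n}\Gamma_{K_j}(u)\ge2\kappa+5\delta\quad\text{for almost all }u\in K_j.\tag{6}$$

*Any smaller $\delta$ will also do. If $s>s^*$, one may take $M_0=\emptyset$.*

**Proof:** For $M'\subseteq M$ put $\tilde\Phi_s(M')=2\kappa\nu(M')-se^{-\alpha}(1-e^{-\alpha(M')})$. Then $\tilde\Phi_s(M')\le\Phi_s(\nu(M'))$. Since $\Phi_s$ is strictly convex wherever $L^\uparrow$ is constant, the value $\Psi(s)$ is attained by a set of the form $\{L<l\}$ or $\{L\le l\}$.

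Take $s'<s$ close to $s$, with $s'>s^*$ if $s>s^*$, and define $\delta$ by $2\kappa s/s'=2\kappa+6\delta$. Partition $M$ into finitely many sets $M_i$ of small diameter with null boundaries. Null sets of the partition are ignored until the end, when they are added to $K_J$. Let $M_0$ maximize $\tilde\Phi_{s'}$ among unions of the $M_i$. For $s'$ close to $s$ and a fine partition, $\tilde\Phi_s(M_0)$ is close to $\Psi(s)$, and uniqueness of $\lambda(s)$ gives (5). If $s'>s^*$, then $M_0=\emptyset$. By maximality, every union $M'$ of the remaining $M_i$ satisfies

$$se^{-\alpha-\alpha(M_0)}\big(1-e^{-\alpha(M')}\big)\ge(2\kappa+6\delta)\,\nu(M').\tag{7}$$

Give each remaining $M_i$ a position $a_i\in[0,D]$, initially $0$, and let $K=\bigcup_i\{z\in W:z_1<a_i\}\times M_i$. Suppose $I=\{i:a_i<D\}$ is non-empty, and put $M'=\bigcup_{i\in I}M_i$. Define

$$\bar\Lambda(a)=\sum_{i\in I}\int_{M_i}\ell_m\{\xi:a_i+\xi_1\le a\}\,\nu(dm),$$

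$$\bar\Gamma(a,m)=se^{-\alpha-\alpha(M_0)}\int e^{-\bar\Lambda(a+\xi_1)}\,\ell_m(d\xi).$$

By (R1), for almost all $m$ the measure $\ell_m$ charges no vertical line. Therefore

$$\bar\Lambda(a+\eta)-\bar\Lambda(a)\le\int\sup_b\ell_m\{b\le\xi_1\le b+\eta\}\,\nu(dm)\to0\qquad(\eta\downarrow0).$$

Hence $\bar\Gamma$ has a modulus of continuity in $(a,m)$ that depends on neither the partition nor the positions.

By Lemma 11(b), $\Lambda_{U\setminus K}(t)\le\alpha(M_0)+\bar\Lambda(t_1)+o(1)$. This is uniform in $t$, because distribution functions with a continuous limit converge uniformly. Since $r_tq_t^2=e^{-\Lambda_U(t)-\Lambda_{U\setminus K}(t)}$, Lemma 11(c) gives $\liminf\Gamma_K(z,m)\ge\bar\Gamma(z_1,m)$ almost everywhere.

Now $\bar\Lambda$ is the continuous distribution function of $a_i+\xi_1$ under $\ell_m(d\xi)\nu(dm)$ on $M'$, with total mass $\alpha(M')$. So, whatever the positions,

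$$\sum_{i\in I}\int_{M_i}\bar\Gamma(a_i,m)\,\nu(dm)=se^{-\alpha-\alpha(M_0)}\int e^{-\bar\Lambda}\,d\bar\Lambda=se^{-\alpha-\alpha(M_0)}\big(1-e^{-\alpha(M')}\big).$$

By (7), $\bar\Gamma(a_i,m)\ge2\kappa+6\delta$ for some $i\in I$ and $m\in M_i$. If the partition is fine and $\eta$ is small, then $\bar\Gamma\ge2\kappa+5\delta$ on all of $[a_i,a_i+\eta]\times M_i$.

Take $\eta$ with $D/\eta$ an integer and $\eta D\nu(M)\le\epsilon'$. Increase $a_i$ by $\eta$ and repeat. After finitely many steps $K=W\times(M\setminus M_0)$ up to a null set. As $\Gamma_K$ increases with $K$, (6) holds at every stage. □

## 4 Probability estimates

### 4.1 Clutter

For $g\in G$, let $X^g$ consist of the true objects that are not neighbours of $g$, and put $S^g_K=S(X^g\cap K)$.

We use Wu's inequality [15, Proposition 3.1]. Let $Y$ be a square integrable function of a Poisson process. Suppose that adding a point increases $Y$ by at most $b$, and that the squared increment has integral at most $a^2$ against the intensity. Then

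$$\mathbb P(Y-\mathbb EY>x)\le\exp\Big(-\frac{x}{2b}\log\big(1+\frac{bx}{a^2}\big)\Big).\tag{8}$$

**Lemma 5** *(a) Fix $K\subseteq U$. For each $g\in G$ let $\psi^g:T\to[0,1]$ be determined by the true neighbours of $g$. Then, uniformly in $g$,*

$$\sum_{t\in R(g)}\psi_t^g\big(1\{t\notin S_K^g\}-e^{-\Lambda_K(t)}\big)=o(n).$$

*(b) For every $\omega>0$ there is $\epsilon_0\in(0,1]$ such that, with high probability, all $g\in G$ and all $B\subseteq X^g$ with $|B|\le\epsilon_0n$ satisfy*

$$\sum_{v\in B}|R(g)\cap R(v)|\le\omega n .$$

**Proof:** (a) Condition on the true neighbours of $g$, which are independent of $X^g$. Adding $v$ to $X^g$ changes the sum by at most $|R(g)\cap R(v)|\le b_n$. The squared change integrates to at most $b_n\sum_{t\in R(g)}\Lambda_U(t)\le Cnb_n$. By (8), applied with both signs, a deviation $\epsilon n$ from the mean has probability at most $2e^{-c(\epsilon)\log^2n}$. This allows a union bound over $G$. The mean is $o(n)$, because omitting the neighbours of $g$ changes $\Lambda_K$ by at most $n^{-\kappa+o(1)}$.

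(b) Given a small angle $\vartheta$, cut every curve into $k=k(\vartheta)$ arcs on which the tangent varies by less than $\vartheta$. Call two arcs *aligned* if their initial directions differ by at most $3\vartheta$, modulo $\pi$. Arcs that are not aligned share at most $C(\vartheta)$ pixels, since the chord joining two distant common pixels would be almost parallel to both.

Let $Y_g$ be the sum over $v\in X^g$ of the number of pixels that $g$ and $v$ share through aligned arcs. The mean number of true arcs through a given pixel that are aligned with a given direction is at most the mass of an interval of length $8\vartheta$ under the rose of directions, plus $O(k/n)$. By (R1) we can choose $\vartheta$ so that $\mathbb EY_g\le\omega n/3$ for all $g$ and large $n$. As in (a), inequality (8) gives $\max_gY_g\le\omega n/2$ with high probability. The other pairs of arcs contribute at most $k^2C(\vartheta)|B|$, which is below $\omega n/2$ for small $\epsilon_0$. □

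### 4.2 Peaks

Let $\mathcal N(v)$ consist of the grid neighbours of $v$ together with their grid neighbours, so that $|\mathcal N(v)|\le n^{o(1)}$. Call $v\in X$ **isolated** if no other true object is a neighbour of an element of $\mathcal N(v)$. By (R2) and the Mecke formula, the expected number of true objects that are not isolated is at most $n^{1-\kappa+o(1)}$.

**Lemma 6** *Fix sets $K_j$ as in Lemma 4. There are $X^\circ\subseteq X$ with $|X\setminus X^\circ|=o(n)$ and an injection $v\mapsto\hat v$ of $X^\circ$ into $\mathcal P$ with the following properties.*

*(a) $\rho(v,\hat v)=o(1)$, and $v$ is the only true neighbour of $\hat v$.*

*(b) $v\in K_j$ if and only if $\hat v\in K_j$, and then $\Gamma_{K_j}(\hat v)\ge2\kappa+4\delta$.*

*(c) With $o(n)$ exceptions, the peaks $g$ not of the form $\hat v$ satisfy $\sum_{v\in X,\,v\sim g}|R(g)\cap R(v)|=o(n)$.*

**Proof:** Let $v$ be isolated. The noise in $h(g)$ has standard deviation $O(n/\sqrt{\log n})$. Its maximum absolute value over the $n^{o(1)}$ elements of $\mathcal N(v)$ is therefore $o(n)$, for all but $o(n)$ of the $v$. Apply Lemma 5(a) with $K=U$ and $\psi^g_t$ the indicator that no true neighbour of $g$ covers $t$. For such $v$ and all $g\in\mathcal N(v)$ this gives

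$$h(g)=\frac12\sum_{t\in R(v)}e^{-\Lambda_U(t)}-\frac12\sum_{t\in R(g)\triangle R(v)}e^{-\Lambda_U(t)}+o(n).$$

By (R2), for all but $o(n)$ of the $v$ some $g\in\mathcal N(v)$ has $\rho(g,v)=o(1)$. The maximizer $\hat v$ of $h$ on $\mathcal N(v)$ then has $\rho(\hat v,v)=o(1)$ too. In particular $\hat v\sim v$, so all its grid neighbours lie in $\mathcal N(v)$ and it is a peak. Isolation gives the rest of (a), and injectivity. After discarding $o(n)$ further objects, (b) follows from (6), Lemma 11(d) and $\mu(\partial K_j)=0$.

For (c), only $o(n)$ peaks have a true neighbour that is not isolated. Any other peak $g$ has at most one true neighbour $v$. If $v\in X^\circ$ and $g\ne\hat v$, then $|R(g)\cap R(v)|\le b_n+n\rho(v,\hat v)=o(n)$. For fixed $\eta>0$, a given $v\notin X^\circ$ shares $\eta n$ or more pixels with only $O(1/\eta)$ peaks, since $k$ such peaks cover at least $k\eta n-k^2b_n$ of its pixels. Let $\eta\to0$ slowly. □

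Call the exceptions in (c) *exceptional peaks*. Let $E$ be the union of their silhouette, of $S(X\setminus X^\circ)$, and of the sets $R(v)\triangle R(\hat v)$ for $v\in X^\circ$. Then $|E|=o(n^2)$.

The count $N_t^+=|\{v\in X:t\in R^+(v)\}|$ is Poisson, with mean bounded independently of $n$ and $D$. Its moments are thus bounded, and by Cauchy–Schwarz

$$\sum_{t\in T}(N_t^+)^2=O(n^2),\qquad\sum_{t\in E}(N_t^+)^2=o(n^2).\tag{9}$$

### 4.3 Noise

Fix $K$. For a function $\psi$ on $T$, or a set identified with its indicator, write

$$Q(\psi)=\frac sn\sum_t\psi_tq_t\theta_t,\qquad w(\psi)=\frac sn\sum_t\psi_t^2q_t^2,\qquad\zeta(\psi)=\frac{s\sigma}n\sum_t\psi_tq_tZ_t .$$

The first sum in (3) is $(Q-\frac12w+\zeta)(S(\mathbf x))$, and $\zeta(\psi)$ is centred normal with variance $w(\psi)/\log n$.

Condition on $X$, and let $G^*$ be the set of grid points with a true neighbour. Since $|G^*|\le n^{1+o(1)}$, it has $n^{o(n)}$ subsets of size $O(n)$. The number of pairs $F'\subseteq F\subseteq G$ with $|F|=k$ is at most

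$$(2e|G|/k)^k\le e^{2n}n^{(\kappa+o(1))k}.$$

Suppose a fixed rule determines $\psi$ from $X$, such a pair, and boundedly many subsets of $G^*$ of size $O(n)$. The Gaussian tail bound gives, simultaneously for all choices,

$$|\zeta(\psi)|\le\sqrt{2w(\psi)\big[(\kappa+o(1))|F|+o(n)\big]}\le\tfrac12w(\psi)+(\kappa+o(1))|F|+o(n).\tag{10}$$

Because the bound is simultaneous, it applies to sets chosen using the data.

## 5 Convergence of the birth-and-death process

### 5.1 Improving transitions

Fix a stage and write $K=K_j$, $V=V_K$, $\tau=\tau_K$. The target of the stage, and the distance to it, are

$$\mathbf x^*=\{\hat v:v\in X^\circ\cap K\},\qquad d(\mathbf x)=|\mathbf x\,\triangle\,\mathbf x^*|\qquad(\mathbf x\subseteq\mathcal P\cap K).$$

By (10) with $F=\mathbf x\setminus\mathbf x^*$,

$$|V(\mathbf x)-V(\mathbf x^*)|\le C_1d(\mathbf x)+o(n)\qquad\text{when }d(\mathbf x)\le n.\tag{11}$$

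Here $C_1\ge\delta$ does not depend on the sets $K_j$. Choose $\omega$ with $s\omega+\sqrt{2\kappa s\omega}\le\delta/8$, and take $\epsilon_0$ from Lemma 5(b). This also does not depend on the $K_j$. A transition is **improving** if it lowers $d$ by one and raises $V$ by at least $\delta/2$.

**Lemma 7** *There is $c>0$ such that for each $\epsilon_1>0$, with high probability, every $\mathbf x\subseteq\mathcal P\cap K$ with $\epsilon_1n\le d(\mathbf x)\le\epsilon_0n$ has an improving birth or at least $c\,d(\mathbf x)$ improving deaths.*

**Proof:** Put $F=\mathbf x\setminus\mathbf x^*$, $B=\mathbf x^*\setminus\mathbf x$ and $d=|F|+|B|$. By Lemma 6(b), no element of $F$ is of the form $\hat v$.

*Case 1: $|F|\ge d/2$.* For $u\in F$ let $T_u=R(u)\setminus S(\mathbf x\setminus\{u\})$. These sets are disjoint, and

$$V(\mathbf x)-V(\mathbf x\setminus\{u\})=(Q-\tfrac12w+\zeta)(T_u)-\tau(u)-\kappa-\delta.\tag{12}$$

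A pixel of $T_u\setminus E$ with $\theta_t=1$ lies on a true neighbour of $u$, or in $S_U^u\setminus S_K^u$, or on some $v\in X^u\cap K$. In the last case it also lies on $\hat v$, which forces $\hat v\in B$. Bounding the three contributions by Lemmas 6(c), 5(a) and 5(b) respectively gives

$$Q(T_u)\le\tau(u)+s\omega+o(1)+\frac sn|T_u\cap E| .$$

This also holds for exceptional $u$, since then $T_u\subseteq E$.

Let $F'$ consist of the $u\in F$ whose death is not improving. Sum (12) over $F'$ and apply (10) to $\bigcup_{u\in F'}T_u$. We obtain

$$-\tfrac12\delta|F'|\le(s\omega-\kappa-\delta)|F'|+\kappa|F|+o(n).$$

So $(\kappa+\delta/4)|F'|\le\kappa|F|+o(n)$, and $|F\setminus F'|\ge cd$ with $c=\delta/(12\kappa+3\delta)$.

*Case 2: $|B|\ge d/2$.* Let $N_t$ be the number of $\hat v\in B$ covering $t$. By (R3), $N_t\le N_t^+$. Off $E$ we may count $v$ instead of $\hat v$. Lemmas 5(b) and 6, with (9), give

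$$\sum_{t\in S(F)}N_t\le\omega n|F|+o(n^2),\qquad\sum_{t\in T}N_t(N_t-1)\le\omega n|B|+o(n^2).\tag{13}$$

For $\hat v\in B$ let $T_{\hat v}=R(\hat v)\setminus S(\mathbf x)$. By Lemma 6(a) it contains $R(\hat v)\setminus(S_K^{\hat v}\cup E\cup S(F))$. Each of its pixels outside $E$ has $\theta_t=1$, and so contributes $\frac snq_t(1-q_t/2)\ge0$ to $Q-\frac12w$. By Lemma 5(a),

$$(Q-\tfrac12w)(T_{\hat v})\ge\tau(\hat v)+\tfrac12\Gamma_K(\hat v)-o(1)-\frac{2s}n|R(\hat v)\cap E|-\frac sn|R(\hat v)\cap S(F)| .$$

The noise terms add up to $\zeta(\psi_1)-\zeta(\psi_2)$, where

$$\psi_1=N\,1_{T\setminus S(\mathbf x\cap\mathbf x^*)},\qquad\psi_2=\psi_11_{S(F)} .$$

The function $\psi_1$ is determined by subsets of $G^*$ and has $w(\psi_1)=O(n)$, so $\zeta(\psi_1)=o(n)$ by (10). By (13), $w(\psi_2)\le s\omega d+o(n)$, so $|\zeta(\psi_2)|\le\sqrt{2\kappa s\omega}\,d+o(n)$. Using Lemma 6(b), (9) and (13),

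$$\sum_{\hat v\in B}\big[V(\mathbf x\cup\{\hat v\})-V(\mathbf x)\big]\ge\delta|B|-\big(s\omega+\sqrt{2\kappa s\omega}\big)d-o(n)\ge\tfrac34\delta|B|-o(n).$$

Hence some birth is improving. □

Follow improving transitions until $d<\epsilon_1n$, apply (11), and let $\epsilon_1\to0$. This yields

$$V(\mathbf x)\le V(\mathbf x^*)-\tfrac12\delta\,d(\mathbf x)+o(n)\qquad\text{when }d(\mathbf x)\le\epsilon_0n.\tag{14}$$

### 5.2 Proof of Theorem 1

Take the sets of Lemma 4 with $\epsilon'=\delta\epsilon_0/(16C_1)$, and fix $0<H\le\delta/(4\kappa+8)$. Since $J$ is fixed, the estimates above hold for all stages at once. We condition on $(X,\mathbf y)$ and establish two properties of a stage. The edge between $\mathbf x$ and $\mathbf x\cup\{u\}$ has conductance (stationary flow) $\pi(\mathbf x\cup\{u\})$.

*Property 1: If $0<a\le\epsilon_0$ and $d(\mathbf x)\le\delta an/(8C_1)$, then with high probability the process started at $\mathbf x$ does not reach level $k=\lfloor an\rfloor$ of $d$ within time $\log^2n$.*

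There are at most $|G|^k\le n^{(\kappa+2)k}$ states at level $k$. By (14) and the choice of $H$,

$$\pi\{d\in\{k-1,k\}\}\le\pi(\mathbf x^*)\,n^{-\delta an/(4H)+o(n)} .$$

These states have $O(n)$ objects. In equilibrium, the expected number of jumps from level $k-1$ to level $k$ is therefore at most $O(n\log^2n)$ times this mass. Dividing by $\pi(\mathbf x)$ bounds the probability of such a jump when starting from $\mathbf x$. By (11), $\pi(\mathbf x)\ge\pi(\mathbf x^*)n^{-\delta an/(8H)-o(n)}$, so the probability tends to zero.

*Property 2: For each $\epsilon_1>0$, with high probability the process leaves $\mathcal A=\{\epsilon_1n\le d<\lfloor\epsilon_0n\rfloor\}$ within time $\log^2n$.*

Let $\phi$ vanish outside $\mathcal A$. At each $\mathbf x\in\mathcal A$ select the improving transitions $\mathbf x\to\mathbf x'$ given by Lemma 7. No edge is selected twice, and $\pi(\mathbf x)\le n^{-\kappa-3}\pi(\mathbf x')$. A selected edge has conductance at least $k\pi(\mathbf x)$, where now $k=1$ for a death and $k=n$ for a birth. Its contribution to the Dirichlet form $\mathcal E(\phi)$ is at least

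$$k\pi(\mathbf x)\big(\phi(\mathbf x)-\phi(\mathbf x')\big)^2\ge\tfrac12k\pi(\mathbf x)\phi(\mathbf x)^2-n^{-\kappa-2}\pi(\mathbf x')\phi(\mathbf x')^2 .$$

Each state meets at most $|G|\le n^{\kappa+2}$ edges. Summing gives

$$\mathcal E(\phi)\ge\big(\tfrac12\min(c\epsilon_1,1)\,n-1\big)\|\phi\|_{L^2(\pi)}^2\ge c'n\|\phi\|^2_{L^2(\pi)}.$$

The semigroup killed on leaving $\mathcal A$ thus contracts $L^2(\pi)$ at rate $c'n$. The probability of staying in $\mathcal A$, starting from $\mathbf x$, is at most $(\pi(\mathcal A)/\pi(\mathbf x))^{1/2}e^{-c'n\log^2n}$. By (11) and the count of states above, the ratio is $n^{O(n)}$. This proves Property 2.

Stage $0$ has no births, so it ends at $\emptyset$ with probability at least $1-|G|e^{-\log^2n}$. Suppose stage $j-1$ ends within $o(n)$ of its target. Then stage $j$ starts with $d\le(\epsilon'+o(1))n$. By Property 1 it does not reach level $\lfloor\epsilon_0n\rfloor$, and so by Property 2 it visits $\{d<\epsilon_1n\}$. Given $a\in(0,\epsilon_0]$, take $\epsilon_1=\delta a/(8C_1)$. Property 1 and the strong Markov property show that the stage ends with $d\le an$. As $a$ is arbitrary, it ends with $d=o(n)$.

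By induction, $\hat{\mathbf x}$ is within $o(n)$ of $\{\hat v:v\in X^\circ\cap K_J\}$. There are $(\nu(M_0)+o(1))D^2n$ true objects outside $K_J$, so (5) and Lemma 6 give (ii). If $s>s^*$, then $K_J=U$.

After stage $0$ the population is always $O(n)$. There are hence $O(n\log^2n)$ deaths, and births exceed deaths by $O(n)$. This proves (i). □

## 6 Optimality

### 6.1 The information in the image

Let $f(\mathbf y)$ be the marginal density of the data, and put $\iota=\log[f(\mathbf y\mid X)/f(\mathbf y)]$. Its mean is the mutual information $I(X;\mathbf y)$.

**Lemma 8** *If $s>s^*$, then $\iota\ge(\kappa-o(1))\,\mu(U)\,n\log n$, and the same bound holds for $I(X;\mathbf y)$.*

**Proof:** Let $U'\subseteq U$ be the set of neighbours of elements of $\hat{\mathbf x}$, or the empty set if $|\hat{\mathbf x}|>2\mu(U)n$. Then $n\mu(U')\le n^{1-\kappa+o(1)}$. By Theorem 1, the event $\mathcal B=\{|X\cap U'|\ge(1-\epsilon)\mu(U)n\}$ has high probability.

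Let $\mathbb P'$ be the law under which $X$ is replaced by a copy independent of $(\mathbf y,\hat{\mathbf x})$. The Poisson tail bound gives $\mathbb P'(\mathcal B)\le n^{-(\kappa-o(1))(1-\epsilon)\mu(U)n}$. The first claim follows from $\mathbb P(\mathcal B,\ \iota\le b)\le e^b\,\mathbb P'(\mathcal B)$. The second follows because the negative part of $\iota$ has mean at most $1$. □

### 6.2 Proof of Theorem 2

*Step 1: the error in the silhouette.* Put

$$\chi_n(s)=(nD)^{-2}\,\mathbb E\|\theta-\mathbb E[\theta\mid\mathbf y]\|^2 .$$

This is bounded and non-increasing in $s$. For regular $s$ and $\epsilon>0$, let $K=K_J$ be as in Theorem 1, and define

$$\bar\theta_t=\mathbb E[\theta_t\mid X\cap K]=1-q_t1\{t\notin S(X\cap K)\},\qquad\hat\theta_t=1-q_t1\{t\notin S(\hat{\mathbf x})\}.$$

Section 5.2 gives $\mathbb E\|\hat\theta-\bar\theta\|^2=o(n^2)$. Also $\mathbb E(\theta_t-\bar\theta_t)^2=r_tq_t(1-q_t)$, which tends to $e^{-\alpha}(1-e^{-\alpha(M_0)})$ except at $O(Dn^2)$ pixels near the edge. By (5),

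$$\limsup_n\,(nD)^{-2}\,\mathbb E\|\theta-\hat\theta\|^2\le\chi(s)+\epsilon+C/D,\tag{15}$$

with $C$ an absolute constant. So $\limsup\chi_n\le\chi+C/D$ at every regular point.

The identity of Guo, Shamai and Verdú [8] states that, in Gaussian noise, the derivative of the mutual information with respect to $\sigma^{-2}$ is half the minimum mean square error. At signal strength $s_1$ it gives

$$I(X;\mathbf y)=\tfrac12D^2n\log n\int_0^{s_1}\chi_n .$$

Take $s_1>\max(s^*,s+1)$. Lemma 8 and (1) yield $\liminf\int_0^{s_1}\chi_n\ge\int_0^{s_1}\chi$. For $0<\eta<1$, use the upper bound and Fatou's lemma outside $[s,s+\eta]$, and monotonicity inside. This gives

$$\liminf_n\chi_n(s)\ge\frac{\Psi(s)-\Psi(s+\eta)}{\eta}-\frac{Cs_1}{\eta D}.$$

For small $\eta$ and then large $D$, the right side exceeds $\chi(s)-\epsilon$. By (15) and orthogonality, $\mathbb E\|\mathbb E[\theta\mid\mathbf y]-\hat\theta\|^2\le3\epsilon(nD)^2$ for large $D$ and $n$. Put $\Delta=\theta-\bar\theta$ and $\bar\Delta=\mathbb E[\Delta\mid\mathbf y]$. Jensen's inequality now gives

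$$\mathbb E\|\bar\Delta\|^2\le4\epsilon(nD)^2.\tag{16}$$

*Step 2: from pixels to objects.* We have $\Delta_t=q_t1\{t\notin S(X\cap K)\}-1\{t\notin S(X)\}$. Applying Lemma 5(a) to both terms gives, uniformly in $g\in G$,

$$\sum_{t\in R(g)}\Delta_t=\sum_{t\in R(g)}e^{-\Lambda_U(t)}\,1\{t\text{ lies on a true neighbour of }g\text{, but on none in }K\}+o(n).$$

Say that $g$ *hits* $v$ if $v\in X\setminus K$ is isolated and $\rho(g,v)\le c_0/2$. A grid point hits at most one object. The sum on the right is non-negative, and it is at least $c_1n$ when $g$ hits, where $c_1=c_0e^{-\alpha}/3$. The largest error term is bounded by $Cn$, so it is also $o(n)$ in mean. Conditioning on $\mathbf y$,

$$\sum_{t\in R(g)}\bar\Delta_t\ge c_1n\,\mathbb P(g\text{ hits}\mid\mathbf y)-o(n).\tag{17}$$

Given an estimator, replace each of its objects by the $\rho$-nearest grid point. All but $o(n)$ true objects are isolated and within $c_0/10$ of the grid. By the triangle inequality, any such object outside $K$ that the estimator finds is hit by one of these grid points.

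The grid points with $\mathbb P(g\text{ hits}\mid\mathbf y)\le\epsilon^{1/4}$ hit at most $\epsilon^{1/4}\beta D^2n$ objects in expectation. With high probability, (17) and (R3) show that every $v$ hit by one of the others satisfies $\sum_{t\in R^+(v)}|\bar\Delta_t|\ge c_1\epsilon^{1/4}n/2$. By (16) and Cauchy–Schwarz, the expected number of such $v$ is at most

$$\frac{2}{c_1\epsilon^{1/4}n}\,\mathbb E\sum_tN_t^+|\bar\Delta_t|\le C\epsilon^{1/4}D^2n,$$

with $C$ independent of $D$ and $\epsilon$.

The expected number of true objects outside $K$ is at least $(\lambda(s)-\epsilon)D^2n$. On average, at most $(\beta+C)\epsilon^{1/4}D^2n+o(n)$ of them are found, uniformly over estimators. Since $\epsilon$ is arbitrary, the theorem follows. □

### 6.3 Proof of Theorem 3

Put $k=(\kappa+\delta)/\kappa$, and choose $\delta$ so small that $s'=s/k^2>s^*$. Write $V=V_U$. By (10), $V(\mathbf x)\le Cn-(\delta-o(1))|\mathbf x|$ for all $\mathbf x\subseteq G$. As $V(\emptyset)=0$, we need only consider $|\mathbf x|=O(n)$. Define

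$$\mathcal L_s(\mathbf x)=\frac1{\log n}\log\frac{f(\mathbf y\mid\mathbf x)}{f(\mathbf y\mid X)}=\sqrt{\frac{s}{n\log n}}\sum_tZ_t\big(1_{S(\mathbf x)}(t)-\theta_t\big)-\frac s{2n}|S(\mathbf x)\triangle S(X)| .$$

Consider the image formed from the same $X$ and $Z$ at signal strength $s'$. For it, $e^{-\iota}$ is the average of $n^{\mathcal L_{s'}(X')}$ over an independent scene $X'$.

With probability at least $n^{-\kappa|\mathbf x|-o(n)}$, the scene $X'$ has one point in the cell of each $g\in\mathbf x$ and no other points. On this event $|S(X')\triangle S(\mathbf x)|=o(n^2)$. By (10), applied to the conditional mean of $1_{S(X')}-1_{S(\mathbf x)}$, the conditional mean of $\mathcal L_{s'}(X')$ is $\mathcal L_{s'}(\mathbf x)+o(n)$. Jensen's inequality and Lemma 8 give, uniformly in $\mathbf x$,

$$\mathcal L_{s'}(\mathbf x)-\kappa|\mathbf x|-o(n)\le-\iota/\log n\le-\kappa|X|+o(n).$$

Now $\mathcal L_s(\mathbf x)=k\mathcal L_{s'}(\mathbf x)-\frac{s(1-1/k)}{2n}|S(\mathbf x)\triangle S(X)|$. Hence

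$$V(\mathbf x)-V(X)=\mathcal L_s(\mathbf x)-(\kappa+\delta)(|\mathbf x|-|X|)\le-\frac{s(1-1/k)}{2n}|S(\mathbf x)\triangle S(X)|+o(n).$$

Theorem 1 and (10) give $|S(\hat{\mathbf x})\triangle S(X)|=o(n^2)$ and $V(\hat{\mathbf x})=V(X)+o(n)$. Since $V(\tilde{\mathbf x})\ge V(\hat{\mathbf x})$, both assertions follow. □

## 7 Discussion

### 7.1 Examples

**Lemma 9** *Conditions (R1)–(R3) hold for:*

*(a) segments with uniform orientation and independent length in a compact subinterval of $(0,2]$, with $\kappa=1$;*

*(b) circles of a fixed radius at most $1$, with $\kappa=1$;*

*(c) circles whose radius has a bounded density on a compact subinterval of $(0,1]$, with $\kappa=2$.*

**Proof:** The rose of directions is uniform in each case.

For circles, use mesh $1/(n\log n)$ in each parameter. For segments, use this mesh for the direction and the transverse position of the centre, and mesh $1/\log n$ for the longitudinal position and the length. These grids have the required size. For $u=(z,m)$ with $z$ interior to $W$, rounding to the grid changes only pixels in $z+N_{m,n}$, where $N_{m,n}$ is a deterministic set of area $O(1/(n\log n))$. Averaging over $z$ shows that $\min_g\rho(u,g)\to0$ in measure.

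If two segments share $k$ pixels, with $k$ large, two of these are at distance at least $ck/n$. The directions and transverse positions then differ by $O(1/k)$. Taking $k=b_n$ gives the bounds on neighbours in (R2). Taking $k=c_0n/2$ gives (R3), with $\gamma_m^+$ the concentric extension of $\gamma_m$ to length $8$.

For circles $(z,r)$ and $(z',r')$, put $\eta=|z-z'|+|r-r'|$. Along the second circle, $|\cdot-z|^2-r^2$ has the form $a+b\cos(\vartheta-\vartheta_0)$, where $a=|z-z'|^2+r'^2-r^2$ and $b=2r'|z-z'|$. Thus $\max(|a|,b)\ge c\eta$. Common pixels occur only near points where this function is $O(1/n)$. Those points form at most two arcs, of total length $O((n\eta)^{-1/2})$. So the circles share $O(1+\sqrt{n/\eta})$ pixels. Neighbours therefore have $\eta=O(\log^4n/n)$, which gives (R2). If $\rho\le c_0/2$, then $\eta=O(1/n)$, which gives (R3) with $\gamma_m^+=\gamma_m$. □

### 7.2 Comparison with the Hough transform

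A *Hough rule* accepts $g\in G$ when $\sum_{t\in R(g)}y_t$ exceeds a deterministic threshold, which may depend on $g$ and $n$.

**Proposition 10** *Assume (R1)–(R3), that all curves have length $L$, and that $D>6$. Let $\eta_n\to0$ and $c>0$. Suppose that, in expectation, at least $cn$ true objects $v=(z,m)$ with $z\in[3,D-3]^2$ have an accepted $g$ with $\rho(g,v)\le\eta_n$. Then the expected number of accepted grid objects without a true neighbour is at least*

$$n^{1+\kappa-sLe^{-2\alpha}/2-o(1)}.$$

**Proof:** By Lemma 11(c) and the noise estimate in Lemma 6, for all but $o(n)$ of these $v$ the accepted $g$ has both pixel count and score $Ln+o(n)$.

Let $G'$ be the deterministic set of grid objects with threshold at most $Ln+o(n)$ and with $Ln+o(n)$ pixels, all but $o(n)$ of which have $\Lambda_U=\alpha+o(1)$. The neighbours of $G'$ must have $\mu$-measure at least $c-o(1)$, so $|G'|\ge n^{1+\kappa-o(1)}$ by (R2).

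With probability $1-o(1)$, a given $g\in G'$ has no true neighbour and, by Lemma 5(a), $\sum_{t\in R(g)}\theta_t=(1-e^{-\alpha})Ln+o(n)$. It is then accepted if its noise exceeds $e^{-\alpha}Ln+o(n)$. This has probability $n^{-sLe^{-2\alpha}/2-o(1)}$. □

For $s<s_{\rm H}:=2\kappa e^{2\alpha}/L$, the expected number of false alarms thus exceeds the number of objects by a power of $n$. By (2),

$$\frac{s_{\rm H}}{s^*}=\frac{e^\alpha-1}{\alpha}.$$

The ratio tends to $1$ for sparse scenes. It is about $6.4$ for $\alpha=3$ and $29.5$ for $\alpha=5$.

### 7.3 Concluding remarks

The results are asymptotic, and the proofs give no useful bound on the resolution or window size needed. They concern thin objects in a Poisson scene with known parameters. Filled discs, as in the example of [10], do not satisfy (R2).

The proof of Theorem 1 relies on the temperature varying in space. Whether spatially uniform cooling can reach $s^*$ in polynomial time is left open.

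## Appendix

### Digitized curves

The *tube* of an arc is its closed $1/(2n)$-neighbourhood.

**Lemma 11** *(a) The tube of an arc of length $l$ and diameter $d$ has area at most $l/n+\pi/(4n^2)$. It contains between $dn/\sqrt2-1$ and $C(ln+1)$ pixels.*

*(b) For every $m$, $n$ times Lebesgue measure on the tube of $\gamma_m$ converges weakly to $\ell_m$.*

*(c) Under (R1), for almost every $u$, the measure $n^{-1}\sum_{t\in R(u)}\delta_t$ converges weakly to arc length on $\gamma_u$.*

*(d) If $\rho(u_n,v_n)\to0$, then the distance in $U$ between $u_n$ and $v_n$ tends to zero.*

**Proof:** (a) The $r$-neighbourhood of an arc has area at most $2rl+\pi r^2$, which gives both upper bounds. The arc meets at least $dn/\sqrt2-1$ parallel lattice lines, and each of them has a pixel in the tube.

(b), (c) Cut the curve into arcs of length about $k/n$. As the curve is simple and $C^1$, for large $n$ their tubes overlap only near common endpoints. After magnification by $n$, each tube differs from a $k\times1$ rectangle by $O(1)$ at the ends and $o(1)$ in width. Letting $n$ and then $k$ tend to infinity gives (b).

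By (R1), almost every curve has irrational slope at almost all its points. A $k\times w$ rectangle of given irrational slope contains $kw+o(k)$ lattice points as $k\to\infty$, uniformly in its position, by unique ergodicity of the linear flow on the torus. The same limits and dominated convergence give (c).

(d) Otherwise, along a subsequence, $u_n\to u$ and $v_n\to v\ne u$. One of the limit curves has a point off the other. Then an arc of fixed diameter on one of $\gamma_{u_n},\gamma_{v_n}$ stays a fixed distance from the other curve. By (a), $\rho(u_n,v_n)$ is bounded away from zero, a contradiction. □
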